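# How Many Digits Make the SVM Solution Unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Burges and Crisp observed that a slight perturbation of the error penalties makes the support vector solution unique. We ask how many binary digits the perturbation needs. For two-class pattern recognition and for regression with $l$ patterns, we show that $2\log l+O(1)$ random digits suffice, for any kernel and any nontrivial real data. For the multi-class machine of Weston and Watkins, the question is equivalent to the circuit complexity of finding small integer relations. We construct training sets of size $s$ on which every choice of penalties with $c\log^3 s/\log\log s$ digits leaves the solution non-unique, although a finer perturbation would make it unique. Under a lattice hardness assumption, the exponent 3 is optimal.

## 1 Introduction

A support vector machine (SVM) with linear slack cost always determines its weight vector $w$, but it may leave the threshold $b$ undetermined. We will say that there is a *tie* when the primal solution is not unique. If pattern $i$ has label $y_i$ and its own error penalty $C_i$, ties obey the following result of Burges and Crisp [1].

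**Theorem 1:** In two-class pattern recognition with both labels present, a tie can occur only if $\sum_{i\in S}C_iy_i=0$ for some nonempty set $S$ of patterns.

They conclude that ties can be prevented by choosing penalties near a common value so that no subset balances. This imposes exponentially many conditions, and penalties with few digits generally violate many of them. But the machine is only a convex program, and it need not find a balanced subset merely because one exists. How many digits are really needed?

Rescaling the data lets us take the common value to be 1. A penalty vector has *$B$ digits* if
$$C_i=a_i/M,\qquad M=2^B,\qquad a_i\in\{M,\dots,2M-1\}.$$
A tie at $C$ is *persistent* if there is a tie at every real penalty vector near $C$, and *removable* otherwise. Only removable ties can be cured by a small perturbation. Logarithms are to base 2.

We show that a machine with one threshold is very poor at finding balanced subsets (Theorems 2 and 3). A machine with many thresholds is as good at it as any polynomial-size circuit, and no better (Theorem 4). Its training set can be designed so that the machine reads its own penalties, runs lattice reduction on them, and uses the answer to produce a tie. This gives our main result, Theorem 5. Its lower bound is unconditional. Its upper bound assumes a hardness hypothesis, and we show that an unconditional proof would separate P from NP.

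Later work on uniqueness [2], [3] extends Theorem 1 to other machines; we know of none that addresses precision. The closest probabilistic results are the isolation lemma [4] and its descendants [5], [6], from which we borrow the idea of varying one weight at a time. They concern solutions with 0/1 or bounded integer coordinates, whereas SVM slacks are real numbers that move with the penalties. The simulation of circuits by linear inequalities goes back to [7]. The link between lattices and balancing numbers is known [8], [9], [10], and the exponent 3 appears in the hardness theorem of [10]. What is new here is the isolation theorem for SVMs and the equivalence between ties and integer relations.

## 2 The Case of Pattern Recognition

The patterns $x_i$ lie in an arbitrary feature space, and both labels $y_i=\pm1$ occur. Writing $t_+=\max\{t,0\}$, we minimize
$$\tfrac12\|w\|^2+\sum_{i=1}^l C_i(u_i)_+,\qquad u_i=1-y_i(w\cdot x_i+b).\tag{1}$$
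The Karush-Kuhn-Tucker (KKT) conditions are $w=\sum_i\alpha_iy_ix_i$, $\sum_i\alpha_iy_i=0$ and $0\le\alpha_i\le C_i$, with $\alpha_i=C_i$ if $u_i>0$ and $\alpha_i=0$ if $u_i<0$.

**Theorem 2:** Fix the training set and numbers $\bar C_i>0$. Let the $C_i$ be independent, and let each take finitely many values in $[\bar C_i,2\bar C_i]$, none with probability above $\rho$. Then a tie has probability at most $l^2\rho$.

**Proof:** At a tie the optimal thresholds fill an interval. For each tied $C$ we may therefore fix a solution at which no $u_i$ vanishes. Put $S=\{i:u_i>0\}$, so that $\alpha_i=C_i$ on $S$ and $\alpha_i=0$ elsewhere. The set $S$ is nonempty, since otherwise $w=0$ and $y_ib>1$ for both labels. Define the *pivot* to be the first index $m\in S$ minimizing $\bar C_mu_m$.

Let $C$ and $C'$ be tied, both with pivot $m$, and let them agree except that $C_m<C'_m$. We claim that $S\subsetneq S'$. The KKT conditions give
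$$\sum_i(\alpha_i-\alpha_i')(u_i-u_i')=-\|w-w'\|^2\le0.\tag{2}$$
Every term with $i\ne m$ is nonnegative. Since $u'_m>0$, the term $i=m$ is
$$(C_m-C_m')(u_m-u_m')\ge-\bar C_mu_m.$$
An index $i\in S\setminus S'$ would contribute $C_i(u_i-u_i')>\bar C_iu_i\ge\bar C_mu_m$, contradicting (2). Thus $S\subseteq S'$. The sets differ because $\sum_SC_iy_i$ and $\sum_SC'_iy_i$ cannot both vanish.

Hence, once the other penalties are fixed, at most $l$ values of $C_m$ give a tie with pivot $m$. That event has probability at most $l\rho$, and we sum over $m$. $\square$

*Corollary:* Uniformly random penalties with $B\ge2\log l+\log(1/\eta)$ digits give a unique solution with probability at least $1-\eta$.

No general position or bound on the precision of the data is required. If the nominal penalties are all equal and we are willing to favor one class, there is also a deterministic remedy: use $1$ for one class and $1+1/M$ for the other, with $M\ge l$. Regression with a symmetric loss has no such remedy.

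## 3 The Case of Regression Estimation

For real targets $y_i$ and tube widths $\epsilon_i>0$, we minimize
$$\tfrac12\|w\|^2+\sum_{i=1}^lC_i(u_i)_+,\qquad u_i=|r_i|-\epsilon_i,\qquad r_i=y_i-w\cdot x_i-b.\tag{3}$$
Call the training set *trivial* if some $b$ satisfies $|y_i-b|<\epsilon_i$ for all $i$. Such a set has a tie whatever the penalties.

**Theorem 3:**

(a) The conclusion of Theorem 2 holds for every nontrivial training set.

(b) For every $l\ge4$ and $B$, there is a nontrivial training set on which uniformly random $B$-digit penalties give a tie with probability at least $1-(1-2^{-B-2})^{\lfloor(l-1)/3\rfloor}$.

(c) If $B<l-\log(2l)$, every fixed $B$-digit penalty vector gives a tie on some nontrivial training set.

**Proof:** (a) Fix solutions with all $u_i\ne0$, and define $S$ and the pivot as before. The KKT conditions now read $w=\sum_i\beta_ix_i$ and $\sum_i\beta_i=0$, where $\beta_i=C_i\operatorname{sgn}r_i$ on $S$ and $\beta_i=0$ elsewhere. Nontriviality gives $S\ne\emptyset$. In place of (2) we have
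$$\sum_i(\beta_i-\beta'_i)(r_i-r_i')=-\|w-w'\|^2.$$
Terms with $i\ne m$ are nonnegative, and they exceed $\bar C_iu_i$ if $i\in S$ and $\beta'_i\ne\beta_i$. If $r_m$ and $r'_m$ had opposite signs, the term $i=m$ would be positive, which is impossible. So that term equals $(C_m-C'_m)(u_m-u'_m)\ge-\bar C_mu_m$. It follows that every pattern in $S$ stays outside the tube on the same side. Then $\sum_i\beta_i=\sum_i\beta'_i=0$ forces $S\subsetneq S'$, and we finish as before.

(b) For small $\tau>0$, choose patterns with
$$x_i\cdot x_j=\tau^{\max(i,j)}\quad(i\ne j),\qquad \|x_j\|^2=\tau^j/(8M).$$
This matrix is positive definite: after division of each entry by $\tau^{(i+j)/2}$, it tends to $I/(8M)$ as $\tau\to0$. Take $\epsilon_j=\tau^j/(2M)$, $y_1=1$, and $y_j=0$ for $j>1$. Define
$$\beta_1=C_1,\qquad \beta_j=-C_j\operatorname{sgn}D_{j-1},\qquad D_j=\beta_1+\dots+\beta_j,$$
where $\operatorname{sgn}0=0$. For $w=\sum_i\beta_ix_i$ and $b=0$ we have $r_1=1-O(\tau)$ and
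$$r_j=-\tau^j\big(D_{j-1}+\beta_j/(8M)+O(\tau)\big)\qquad(j>1).$$
Each $D_j$ is a multiple of $1/M$. So for small enough $\tau$, pattern $j$ is strictly outside the tube on the side $\operatorname{sgn}\beta_j$ if $\beta_j\ne0$, and strictly inside otherwise. If $D_l=0$, the KKT conditions therefore hold for all $b$ near 0.

Until it is absorbed at zero, the walk obeys $|D_j|=\big|C_j-|D_{j-1}|\big|<2$. From $(1/2,1)$ it leaves that interval with probability at least $1/2$. From $(0,1/2]$ it enters $[1,2)$ with probability at least $1/2$. From $[1,2)$ it reaches zero with probability $1/M$. Thus from any state it is absorbed within three steps with probability at least $1/(4M)$.

(c) The $2^l$ subset sums of the $a_i$ take at most $2lM$ values, so two disjoint nonempty sets have equal sums. Put $y_i=2$ on one, $y_i=-2$ on the other and $y_i=0$ elsewhere, with all $x_i=0$ and $\epsilon_i=1$. Every $|b|<1$ is optimal. $\square$

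Thus the number of uniformly random digits needed lies between $\log l-O(1)$ and $2\log l+O(1)$. A fixed penalty vector needs exponentially more.

## 4 The Case of Many Classes

Let $y_i\in\{1,\dots,k\}$, with every class represented. The machine of Weston and Watkins [11] assigns scores $f_c(x)=w_c\cdot x+b_c$ and minimizes
$$\tfrac12\sum_c\|w_c\|^2+\sum_iC_i\sum_{c\ne y_i}(u_{ic})_+,\qquad u_{ic}=1-f_{y_i}(x_i)+f_c(x_i).\tag{4}$$
The $w_c$ are unique by strict convexity. Adding one constant to all the $b_c$ changes nothing, and we do not count this as a tie.

Call the *comparison* $(i,c)$ *violated*, *tight* or *idle* according as $u_{ic}$ is positive, zero or negative. The KKT conditions ask for multipliers $\alpha_{ic}\in[0,C_i]$, equal to $C_i$ on violated comparisons and to 0 on idle ones, such that
$$(w_c,0)=\sum_{i:\,y_i=c}\ \sum_{c'\ne c}\alpha_{ic'}(x_i,1)-\sum_{i:\,y_i\ne c}\alpha_{ic}(x_i,1).\tag{5}$$
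They are sufficient for optimality, and they hold for every pair of primal and dual solutions.

We regard $\alpha_{ic}$ as a flow from class $y_i$ to class $c$. The last coordinate of (5) says that flow is conserved. The dual problem maximizes $\sum\alpha_{ic}-\frac12\sum\|w_c\|^2$ over conserved flows with $0\le\alpha_{ic}\le C_i$, where $w_c$ is given by (5).

The *size* of a training set with rational coordinates is its length in bits. A *relation* for $a\in\mathbb Z^n$ is a nonzero $z\in\mathbb Z^n$ with $z\cdot a=0$, and its *height* is $\|z\|_\infty$.

**Theorem 4:**

(a) Given a rational training set and $B$-digit penalties at which there is a removable tie, one can find in polynomial time a relation for $(a_1,\dots,a_l)$ of height less than $k$.

(b) Conversely, suppose that a Boolean circuit of size $s$ finds a relation of height at most $K$ for every input in a set $\mathcal A\subseteq\{M,\dots,2M-1\}^n$, where $n,B,K\le s$. Then there is a training set of size $s^{O(1)}$ with a removable tie at every $B$-digit penalty vector satisfying $(a_1,\dots,a_n)\in\mathcal A$.

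Part (b) is proved in Section 5. For part (a), call a nonempty proper set $W$ of classes a *cut* of the dual solution $\alpha$ if every comparison between $W$ and its complement has $\alpha_{ic}\in\{0,C_i\}$. Let $z_i^W$ count these comparisons of pattern $i$ that have $\alpha_{ic}=C_i$, with sign $+$ if $y_i\in W$ and $-$ otherwise. Conservation of flow gives
$$z^W\cdot C=0,\qquad\|z^W\|_\infty<k.\tag{6}$$
Moreover, $z^W=0$ exactly when no flow crosses the cut in either direction.

**Lemma 1:** At a tie, every dual solution has a cut. At a removable tie, it has a cut with $z^W\ne0$.

**Proof:** The primal solutions form a convex set on which the $u_{ic}$ are affine. Choose a solution $(w,b)$ at which only those $u_{ic}$ vanish that vanish on the whole set. Let $W_1,\dots,W_r$ be the components of the graph on the classes whose edges are the tight comparisons. Every solution is obtained from $(w,b)$ by shifting the thresholds of each component by a constant. A tie therefore requires $r\ge2$, and each $W_j$ is then a cut.

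Suppose that all $z^{W_j}$ vanish. All comparisons between components are then idle. Delete them from (4). The reduced objective is everywhere at most the original one, agrees with it near $(w,b)$, and is invariant under shifts of the components. By convexity it is minimized at $(w,b)$. Its minimizer is unique up to these shifts, because a short step toward another minimizer gives a solution of (4).

Now fix one threshold in each component, and restrict the $w_c$ to the span of the data. On any small sphere about $(w,b)$, the reduced objective is strictly larger than at the center. This remains true for nearby penalties, for which there is consequently a minimizer inside the sphere. The deleted comparisons are idle there, so this minimizer and its small shifts all solve (4). The tie is persistent. $\square$

**Proof of Theorem 4(a):** Convex quadratic programs with rational data can be solved exactly in polynomial time [12]. Find a dual solution, and form the components of the graph of comparisons with $0<\alpha_{ic}<C_i$. Every cut is a union of these components. By Lemma 1, flow crosses some cut, and hence crosses the boundary of some component $W$. Output $z^W$. $\square$

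To turn Theorem 4 into a count of digits, we use a hardness hypothesis for the short integer solution problem.

**Hypothesis (H):** Fix $\varepsilon,c>0$ and let $s$ be sufficiently large. Put $n=\lceil(\log s)^{2+\varepsilon}\rceil$, let $q$ be the least power of 2 above $s^4$, and let $l\le s$. No circuit of size $s^c$, given a uniformly random $A\in\mathbb Z_q^{n\times l}$, finds with probability at least $s^{-c}$ integer vectors $z\ne0$ and $e$ with
$$Az+e\equiv0\pmod q,\qquad \|z\|_\infty,\ \|e\|_\infty\le s^2.$$

This problem underlies much of lattice cryptography [13]. Our parameters correspond to the subexponential hardness assumed in [10], here taken against circuits.

**Theorem 5:**

(a) There is a constant $c>0$ such that, for every large $s$, some training set of size at most $s$ has a removable tie at every penalty vector with at most $c\log^3s/\log\log s$ digits.

(b) Assume (H) and fix $\varepsilon>0$. Uniformly over training sets of size at most $s$, uniformly random penalties with $\lceil(\log s)^{3+\varepsilon}\rceil$ digits give a removable tie with probability $s^{-\omega(1)}$.

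**Proof:** (a) We use block reduction in the following form ([14]; see [15, Theorem 2.3]). Given an integer lattice $\Lambda$ of rank $n>\kappa\ge2$, one can find a nonzero vector of $\Lambda$ of length at most
$$2\,\kappa^{(n-1)/(2\kappa-2)}\operatorname{vol}(\Lambda)^{1/n}$$
in polynomial time, using calls to a shortest vector solver in rank $\kappa$. Each call takes deterministic time $2^{O(\kappa)}$ times a polynomial [16].

For $a\in\{M,\dots,2M-1\}^{n+1}$, the integer vectors orthogonal to $a$ form a lattice of rank $n$ and volume at most $\|a\|_2\le2M\sqrt{n+1}$. A basis can be computed in polynomial time. Take
$$n=\lceil\kappa^2/\log\kappa\rceil,\qquad B=\lfloor\kappa^3/\log\kappa\rfloor.$$
We obtain a circuit of size $2^{O(\kappa)}$ that finds a relation of height $2^{O(\kappa)}$ for every input. Apply Theorem 4(b), with $\kappa$ a small enough multiple of $\log s$. A vector with fewer than $B$ digits also has $B$ digits, so it is covered too.

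(b) Take $n$ and $q$ from (H), with $\varepsilon/2$ in place of $\varepsilon$. For large $s$, $q^n$ divides $M$. Suppose that some training set has a removable tie with probability at least $s^{-c}$. Given $A$, with rows numbered from 0 and entries in $\{0,\dots,q-1\}$, choose each $a_i\in\{M,\dots,2M-1\}$ uniformly subject to
$$a_i\equiv\sum_{t<n}A_{ti}q^t\pmod{q^n}.$$
(A similar packing is used in [9], [10].) The penalties are then independent and uniform. With probability at least $s^{-c}$, Theorem 4(a) returns a relation $z$ with $\|z\|_1\le lk\le s^2$.

Put $v=Az$ over the integers, and $e_t=q^{-t}\sum_{r<t}v_rq^r$ for $0\le t\le n$. Since $z\cdot a=0$, each $e_t$ is an integer. Since $|v_r|\le(q-1)\|z\|_1$, we have $|e_t|\le s^2$. Finally $v_t+e_t=qe_{t+1}$, so $Az+(e_0,\dots,e_{n-1})\equiv0\pmod q$. Wiring the training set and the best random choices into a circuit contradicts (H) for large $s$. $\square$

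Note that part (b) cannot be proved outright without a circuit lower bound. By the pigeonhole principle, any $2B+8$ numbers below $2M$ have a relation of height 1. If NP had polynomial-size circuits, such circuits would find it, and Theorem 4(b) would give removable ties at all penalties with $s^{\Omega(1)}$ digits.

## 5 Forcing a Tie when a Relation is Computable

We now prove Theorem 4(b). Here *polynomial* means at most $s^{O(1)}$ and *exponential* means at most $2^{s^{O(1)}}$, uniformly in the penalties. Fix $B$-digit penalties with $a=(a_1,\dots,a_n)\in\mathcal A$, and let $z$ be the output of the circuit. We construct the patterns together with a solution of the KKT conditions. Only the solution will depend on the penalties.

**The classes.** Classes come in *blocks* $G=\{G^+,G^-,G^0\}$. There are two *hubs*, $P$ and $Q$. For each $j\le n$ there are also $K+1$ *satellites*: one *source*, with load $\phi_G=(K+1)C_j$, and $K$ *sinks*, each with load $\phi_G=C_j$. Every satellite has a directed *link* with each hub. Links run from hubs to sources and from sinks to hubs.

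If $z_j\ge0$, assign the first $z_j$ sinks of $j$ to $Q$. If $z_j<0$, assign the source and the first $K+1+z_j$ sinks of $j$ to $Q$. Assign all other satellites to $P$. Put $\sigma_G=1$ for satellites assigned to $P$ and $\sigma_G=-1$ for those assigned to $Q$. Then
$$\sum_{\text{sinks assigned to }Q}\phi_G-\sum_{\text{sources assigned to }Q}\phi_G=\sum_jz_jC_j=0.\tag{7}$$
We will make the weights of $P$ compute this assignment, so that each satellite uses only the link with its assigned hub.

**The network.** There are polynomially many gates
$$t_g=\max\{1,\psi_g(p,t_1,\dots,t_{g-1})\},\qquad g=1,\dots,N,\tag{8}$$
where each $\psi_g$ is affine with integer coefficients of exponential magnitude, such that on input $p=a$ each satellite $G$ has a gate $g(G)$ with $2t_{g(G)}-3=\sigma_G$.

Indeed, $t_g-1$ can be the positive part of any affine function of earlier quantities. The top digit of an integer $r\in[0,2^{d+1})$ is $(r-2^d+1)_+-(r-2^d)_+$, so the digits of $a_j-M$ can be extracted in turn. Negation of a digit is affine, and the conjunction of digits $x,y$ is $(x+y-1)_+$. We can therefore simulate the circuit and compute the $\sigma_G$ from its output. Write $t^0(p)$ for the values (8) at a real input $p\in[M,2M]^n$.

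**The feature space.** Let $\mathcal V$ have an orthonormal basis consisting of $e_j,e'_j$ for each $j\le n$, $e''_g$ for each gate, and $e_\lambda$ for each link $\lambda$. Let $E$ be the plane of vectors in $\mathbb R^{\{+,-,0\}}$ with coordinate sum zero, and let $\omega_+,\omega_-,\omega_0$ be the projections of the unit vectors onto $E$. The feature space is the orthogonal sum of $\mathcal V$ and one copy $E_G$ of $E$ for each block. Our solution will have the form
$$w_{G^\pm}=m_G\pm v_G+L\omega_\pm,\qquad w_{G^0}=L\omega_0,\qquad b_{G^+}=b_{G^-}=b_{G^0}=b_G.\tag{9}$$
Here $m_G,v_G\in\mathcal V$, the $\omega$'s are taken in $E_G$, and $L$ is an integer to be chosen last.

**Patterns joining the blocks.** Put $\delta=1/(4K+4)$. Multipliers that we do not mention are zero.

- For $j\le n$, pattern $j$ is $x_j=\delta(e_j+e_j')$, labeled with the $+$ class of the source of $j$. Its *targets* are $P^+$ and the $+$ classes of the sinks of $j$. It has multiplier $C_j$ against each target.
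- For a link $\lambda$ from $X$ to $Y$, take $K+1$ copies of each of $\pm e_\lambda$, labeled $X^\pm$ respectively. If $\lambda$ joins a satellite $G$ to its assigned hub, each copy has multiplier $\phi_G/(2K+2)<1$ against $Y^\pm$.

The net flow out of each block is zero. This holds for satellites by construction, for $Q$ by (7), and therefore also for $P$.

Define $m_G$ and $h_G$ by writing the contribution of these patterns to $w_{G^\pm}$ in (5) as $m_G\pm h_G/2$. A link carrying total flow $\phi$ adds $\phi e_\lambda$ to $h_X$, adds $-\phi e_\lambda$ to $h_Y$, and does not affect any $m_G$. Pattern $j$ adds $(K+1)C_jx_j$ to $h_G$ at its source and $-C_jx_j$ at each target block, and half as much to $m_G$. All these vectors have polynomial norm.

**Choosing $v_G$.** Define $\bar v_G\in\mathcal V$ as follows. Its coefficient on $e_j$ is $4/\delta$ if $G$ is the source or a target block of $j$. Its coefficient on $e_\lambda$ is 4 if $\lambda$ leaves $G$ and 3 if $\lambda$ enters $G$. All other coefficients are zero.

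For $G\ne P$ put $\Pi_G=\{\bar v_G\}$. For small $\tau>0$, let $\Pi_P$ be the polyhedron of vectors
$$\bar v_P-\frac{\delta}{2M}\sum_jp_je_j'+\sum_g\tau^gt_ge''_g+\sum_{\text{sinks}}\theta_Ge_{\lambda(G)}-\sum_{\text{sources}}\theta_Ge_{\lambda(G)},$$
where $\lambda(G)$ is the link between $G$ and $P$, and
$$p\in[M,2M]^n,\qquad t_g\ge\max\{1,\psi_g(p,t_1,\dots,t_{g-1})\},\qquad\theta_G=\tau^{2N+2}(2t_{g(G)}-3).$$
These polyhedra do not depend on the penalties. Let $v_G$ minimize $\|v\|^2-h_G\cdot v$ over $\Pi_G$.

**Lemma 2:** One can choose $1/\tau$ to be an exponential power of 2 so that $\|v_P\|$ is polynomial and, at $v_P$, $0<\sigma_G\theta_G\le1/4$ for every satellite $G$.

**Proof:** Up to an additive constant, the function minimized is
$$J(p,t)=\frac{\delta^2}{4M^2}\|p-a\|^2+\sum_g\tau^{2g}t_g^2+\sum_G(\theta_G^2+\gamma_G\theta_G),$$
with constants $|\gamma_G|\le2K+10$. Let $d_g=t_g-\max\{1,\psi_g(p,t_1,\dots,t_{g-1})\}\ge0$. Induction on $g$ gives an exponential $\Gamma$, independent of $\tau$, such that each $t^0_g$ is $\Gamma$-Lipschitz with values in $[1,\Gamma]$, and
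$$|t_g-t_g^0(p)-d_g|\le\Gamma\sum_{g'<g}d_{g'}.$$
For a large enough exponential $1/\tau$, the derivative $\partial J/\partial t_g$ at $(p,t^0(p))$ lies in $[\tau^{2g},3\Gamma\tau^{2g}]$. By convexity,
$$J(p,t)-J(p,t^0(p))\ge\sum_gd_g\Big(\tau^{2g}-3\Gamma^2\sum_{g'>g}\tau^{2g'}\Big).$$
This is positive unless $d=0$, so the minimizer has $t=t^0(p)$.

At such points the last two sums in $J$ are bounded in absolute value by $\tau^2$ times an exponential. Comparison with $p=a$ shows that $\|p-a\|$ is at most $\tau$ times an exponential, which we make less than $1/(4\Gamma)$. Then $2t_{g(G)}-3$ is within $1/2$ of $\sigma_G$, giving the claim about $\theta_G$. The bound on $\|v_P\|$ follows from $\tau^gt_g\le\tau\Gamma\le1$. $\square$

**The thresholds.** Put $b_P=b_Q=0$. Put $b_G=(\theta_G)_+$ for sinks and $b_G=-(\theta_G)_+$ for sources. We check the comparisons of the patterns introduced so far.

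For a pattern $\pm e_\lambda$ on a link from $X$ to $Y$ whose satellite is $G$, the comparison with $Y^\pm$ has
$$u=\theta_G-(\theta_G)_+\ \text{ if the hub is }P,\qquad u=-(\theta_G)_+\ \text{ if the hub is }Q.$$
By Lemma 2, it is tight for the assigned hub and idle for the other. The pattern's own score is at least $15/4$ and all remaining scores are at most $1/4$, so its other comparisons are idle.

For pattern $j$ we have $|m_G\cdot x_j|\le2(K+1)\delta^2\le1/16$, and the $e_j'$ coordinate of $v_P$ affects scores by at most $\delta^2\le1/64$. So its own class and its targets score within $3/8$ of 4, while all other classes score at most $3/8$. Its comparisons with its targets are violated, and the rest are idle.

**Patterns enforcing $\Pi_G$.** Fix a block $G$, and write $\Pi_G=\{v:\nu_r\cdot v\ge\eta_r\text{ for all }r\}$ as a rational system of polynomial size. Optimality of $v_G$ gives
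$$2v_G-h_G=\sum_r\mu_r\nu_r,\tag{10}$$
where $\mu_r\ge0$ vanishes unless $\nu_r\cdot v_G=\eta_r$. We may take the $\nu_r$ with $\mu_r>0$ to be linearly independent. Cramer's rule then gives $\sum_r\mu_r\le2H$ for an exponential integer $H$ that does not depend on the penalties.

For distinct classes $c,c'$ of $G$, let $\zeta_{cc'}(R,\Delta)\in E_G$ have coordinates $R+\Delta/2$ at $c$, $R-\Delta/2$ at $c'$, and $-2R$ at the third class. Add the following patterns.

- For each $r$, take $H\nu_r+\zeta_{+-}(R_*,1-2H\eta_r)/L$, labeled $G^+$, with multiplier $\mu_r/(2H)$ against $G^-$.
- Take one pattern $\zeta_{-+}(R_*,1)/L$, labeled $G^-$, with multiplier $\sum_r\mu_r/(2H)$ against $G^+$.

These multipliers are at most 1. A comparison of the first kind has $u=2H(\eta_r-\nu_r\cdot v_G)\le0$, and is tight whenever $\mu_r>0$. The comparison of the second kind is tight. Increasing $R_*$ raises the scores of $G^+$ and $G^-$ at unit rate and raises no other score. So an exponential integer $R_*$ makes all other comparisons of these patterns idle.

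By (10), the $\mathcal V$ components of (5) now hold for all three classes of $G$. The new patterns create no net flow. Their contribution to the $E_G$ component of $w_{G^\pm}$ is $\pm\chi(\omega_+-\omega_-)/L$, where
$$\chi=\sum_r\frac{\mu_r(1-H\eta_r)}{2H}=\sum_r\frac{\mu_r}{2H}-\frac12(2v_G-h_G)\cdot v_G.$$
Thus $|\chi|$ is polynomial, although $H$ and $R_*$ need not be.

**Patterns holding each block together.** It remains to satisfy the $E_G$ components and the flow components of (5) for the three classes of $G$. Multiply the $E_G$ components by $L$, and collect these equations into one equation in $\mathbb R^3\otimes(E\oplus\mathbb R)$. Its left side is $L^2T$, where
$$T=\sum_c\omega_c\otimes(\omega_c,0).$$
Let $Z$ be the contribution made so far to the right side. Its norm is polynomial and independent of $L$. It lies in $E\otimes(E\oplus\mathbb R)$, because the contributions $\pm\chi(\omega_+-\omega_-)$ cancel and the block has zero net flow.

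For each ordered pair $c\ne c'$ in $G$ and each $R\in\{2,3\}$, add $L^2$ copies of $\zeta_{cc'}(R,1)/L$, labeled $c$. The comparison with $c'$ is tight. All other comparisons are idle, since the pattern's own score is at least $9/4$ and the remaining scores are at most $1/4$. Each unit of multiplier against $c'$ contributes
$$(\omega_c-\omega_{c'})\otimes(\zeta_{cc'}(R,1),1).$$

These twelve vectors sum to
$$2\sum_{\{c,c'\}}(\omega_c-\omega_{c'})\otimes(\omega_c-\omega_{c'},0)=6T.$$
They also span $E\otimes(E\oplus\mathbb R)$: the four points belonging to an unordered pair are not collinear, and the differences $\omega_c-\omega_{c'}$ span $E$. Hence $L^2T-Z$ is a combination of them with coefficients $L^2/6+O(\|Z\|)$. For a suitable polynomial $L$, all these coefficients lie in $[0,L^2]$, in every block. Sharing each equally among the $L^2$ copies gives multipliers in $[0,1]$.

No class outside $G$ receives any contribution in $E_G$. All the KKT conditions therefore hold, and (9) is a solution. The training set has size $s^{O(1)}$ and does not depend on the penalties.

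**There is a tie.** Every tight comparison lies within a block or joins a satellite to its assigned hub. Shift the thresholds of $Q$ and of the satellites assigned to it by a small common amount. No comparison changes its status, so the result is another solution.

**The tie is removable.** Suppose that it is persistent. Let $C'\to C$ through vectors whose coordinates are linearly independent over $\mathbb Q$. By Lemma 1 and (6), a dual solution for $C'$ has a cut that no flow crosses. Along a subsequence, the cut $W$ is constant and the dual solutions converge. Their limit is dual optimal for $C$, because any dual feasible point for $C$ becomes feasible for $C'$ after scaling by $1-o(1)$. So some dual solution for $C$ has no flow across $W$.

Summing (5) over $W$ gives $\sum_{c\in W}w_c=0$. The $E_G$ components of (9) then show that $W$ is a union of blocks. The violated comparisons connect all blocks other than $Q$, so $W$ or its complement is $Q$. But $z\ne0$, so some satellite is assigned to $Q$. Its violated comparisons carry a nonzero net flow, and its only other non-idle comparisons with other blocks lie on its link with $Q$. Flow must therefore cross $W$. This contradiction proves Theorem 4(b). $\square$

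A simple example of a persistent tie is given by two blocks containing only the patterns $\zeta_{cc'}(R,1)$, with $L=1$ and all twelve multipliers equal to $1/6$. Every comparison between the blocks is idle, and their relative threshold is free for all penalties in $[1,2)$. This is why Theorem 5(b) must be restricted to removable ties.

## 6 Discussion

The precision needed to break SVM ties depends on which balanced subsets the machine can find. With one threshold, logarithmically many random digits suffice. With many classes, at least $c\log^3s/\log\log s$ digits are needed in the worst case, even if the penalties are chosen after seeing the data. Under (H) the answer is $(\log s)^{3+o(1)}$. Theorem 4 does not depend on (H), so any better algorithm for integer relations will raise the lower bound.

The training sets of Section 5 use widely separated scales, and we make no claim that they resemble practical data. They also necessarily have many classes. If $D\ge lk$ is a power of 2, the penalties $C_i=1+D^{y_i-1-k}$ admit no nonzero $z^W$ in (6): the vector $z^W$ has constant sign on each class, and its first nonzero class total would have to be divisible by $D$. Thus $O(k\log l)$ digits always suffice to exclude removable ties. We leave open the precise dependence on $k$, and the factor of two between the bounds of Section 3.
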